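# Complexity of sampled hindsight bounds for scenario tree search in multistage stochastic programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Multistage stochastic programs are usually solved on a tree of sampled scenarios. The known general guarantees need a tree that is exponential in the number of stages $T$, and it has been unclear whether every method must pay this price. Solving one scenario with hindsight is cheap, but gives only a loose stochastic upper bound. This paper turns weighted versions of such bounds into an estimator and proves matching lower bounds for all algorithms. At any fixed accuracy, $\exp\Theta(T\log\log T/\log T)$ scenarios are necessary and sufficient when each stage has one binary decision. With $d$ binary decisions per stage, where $\log T\le d\le 2^{\sqrt T}$, the number is exponential with base $\Theta(d/\log T)$. Linear programs with $O(T^2)$ variables per stage can require $2^T$ scenarios.

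## 1 Introduction

In many planning problems, such as inventory control and energy scheduling, the uncertainty is unaffected by our actions and is available only through a simulator. The standard method samples a scenario tree and optimises over it. Shapiro and Nemirovski (2005) observed that the size of this tree grows exponentially with the number of stages. They argued that multistage programs, even linear ones, are intractable at moderate accuracy. However, the supporting sample bounds concern one particular method (Shapiro, 2006; Reaiche, 2016). They leave open how many scenarios the best possible algorithm needs.

In this work we answer that question for bounded payoffs and fixed accuracy. Sampled hindsight bounds are used in the belief tree search of Dimitrakakis (2009). There, a node is bounded from above by the mean value of sampled models, each solved as if it were known. It is bounded from below by the value of one policy on such samples, and samples taken at inner nodes are re-used. We use one random variable, whose logarithm is optimistic and whose mean is attainable.

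The rest of this section sets up the problem. Section 2 states the results, with outlines of the proofs, and Section 3 discusses related work. Complete proofs are in the Appendix.

### 1.1 Multistage Stochastic Programs

**Definition 1 (Program).** A program with $T$ stages and $d$ bits per stage consists of a finitely supported random process $\xi_1,\dots,\xi_T$ and a payoff
$$r(a_1,\dots,a_T,\xi_1,\dots,\xi_T)\in[0,1].$$
The action $a_t\in\mathcal A=\{0,1\}^d$ is chosen after $\xi_1,\dots,\xi_{t-1}$ have been seen. The value $V^*$ is the largest expected payoff of any policy.

The process may depend on its own past in any way, but not on the actions. We write $A=2^d$. Logarithms are natural unless a base is shown.

### 1.2 Scenario Complexity

An algorithm knows $r$, but not the law of the process. It may submit any history $x=(\xi_1,\dots,\xi_t)$ of positive probability, with $t<T$. It then receives a *scenario*: an independent draw of $(\xi_{t+1},\dots,\xi_T)$ conditioned on $x$.

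**Definition 2 (Scenario complexity).** $N(T,d,\epsilon)$ is the least number of scenarios with which some algorithm estimates $V^*$ to within $\epsilon$, with probability at least $2/3$, for every program.

The algorithm may be adaptive and randomised, and its computation is free.

### 1.3 Bounds on the Value Function

For every policy $\pi$,
$$\mathbf E\max_{a_1,\dots,a_T}r\;\ge\;V^*\;\ge\;\mathbf E_\pi r.\tag{1}$$
These are the counterparts of the bounds used by Dimitrakakis (2009). One scenario gives an unbiased sample of either side. The upper bound is loose because the maximiser sees the future, while the lower bound is useful only if we already have a good policy.

## 2 Complexity of scenario tree search

We analyse two algorithms. The first replaces the maximum in (1) by an average, with weights learned from earlier samples at the same node. The second applies the same rule to the margin above a moving baseline, and needs fewer rounds by a factor of order $\log T$. We then construct programs that no algorithm can solve with much less sampling. Together these give our main result.

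**Theorem 1.** Fix $\epsilon\in(0,1/3]$. There are constants $c,C>0$ such that the following hold for all sufficiently large $T$.

1. If $1\le d\le\log T$, then
$$c\,\frac{Td}{\log T}\log\frac{2\log T}{d}\;\le\;\log N(T,d,\epsilon)\;\le\;C\,\frac{Td}{\log T}\log\frac{2\log T}{d}.$$
2. If $\log T\le d\le2^{\sqrt T}$, then
$$\Big(1+\frac{cd}{\log T}\Big)^T\le N(T,d,\epsilon)\le\Big(\frac{Cd}{\log T}\Big)^T.$$

In addition, for each fixed $T$ we have $N(T,d,\epsilon)=\Theta(d^T)$ as $d\to\infty$.

### 2.1 Assumptions and Notation

We assume $\epsilon\le1/3$ throughout. A *node* $s=(x,\alpha)$ consists of a history $x$ and an action sequence $\alpha$ of the same length $t$. Its *height* is $h=T-t$, and nodes of height zero are *leaves*. For any function $F$ on nodes we write
$$F(s,a)=\mathbf E\,F(x\xi,\alpha a),$$
where $\xi$ is the next observation given $x$. The optimal value satisfies $V(s)=r(s)$ at leaves and $V(s)=\max_aV(s,a)$ elsewhere.

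Our procedures take a history $x$ as their argument. They process all nodes $(x,\alpha)$ together, with separate weights but shared scenarios. Only the first observation of each scenario is used.

### 2.2 Weighted Hindsight 1

> **Algorithm 1.** $\mathrm{Flat}(x,k)$ returns $W_1(s),\dots,W_k(s)$ for every $s=(x,\alpha)$.
>
> 1. At a leaf, return $W_i(s)=e^{\epsilon r(s)}$ for all $i$.
> 2. Set $\pi_1(a)=1/A$.
> 3. For $i=1,\dots,k$:
>    - Draw $\xi$ given $x$ and call $\mathrm{Flat}(x\xi,i)$. Let $U_i(a)$ be its $i$-th output at $(x\xi,\alpha a)$.
>    - Set $W_i(s)=\sum_a\pi_i(a)U_i(a)$ and $\pi_{i+1}(a)\propto\pi_i(a)U_i(a)$.

The weights $\pi_i$ are fixed before round $i$ draws its scenario, so the mean of $W_i$ gains nothing from hindsight. On the other hand, $\sum_i\log W_i$ is within $\log A$ of the corresponding sum for the best action in hindsight. Thus the same samples play both roles in (1).

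**Lemma 1.** With $n=\lceil2Td/\epsilon^2\rceil$, we have $N(T,d,\epsilon)\le\lceil3/\epsilon^2\rceil\binom{T+n}{T}$.

*Proof outline.* At the root, the mean of $(n\epsilon)^{-1}\sum_i\log W_i$ is bounded below by telescoping and above by Jensen's inequality.

### 2.3 Weighted Hindsight 2

Algorithm 1 learns slowly, since one round changes a log-weight by at most $\epsilon$. Leaf values that differ by a factor $\sqrt T$ would be more informative, but $\mathbf E\log W$ and $\log\mathbf EW$ would then be far apart.

We therefore let $W$ measure only the margin above a baseline $\theta$. After each epoch, the baseline moves by a small multiple of the mean log-margin. The parameters are
$$\sigma=\frac{\epsilon}{8T},\qquad \rho=\frac{\epsilon}{2\sqrt T},\qquad \eta=\frac\rho{16},$$
$$w=\lceil4d\sqrt T\rceil,\qquad K=\frac w\eta,\qquad J=\Big\lceil\frac1{\eta\log(\epsilon/\rho)}\Big\rceil.$$
There are $J$ epochs of $w$ rounds each. Note that $\sigma\le\rho/4$ and $K\sigma\ge16d$.

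We define deterministic functions $\theta_j,\beta_j$ on nodes, starting from $\theta_0=\beta_0=0$. If $W^j_1(s),\dots,W^j_w(s)$ are the outputs of Algorithm 2 in epoch $j$, then
$$\theta_{j+1}(s)=\theta_j(s)+\frac1K\sum_{i=1}^w\mathbf E\log\frac{W^j_i(s)}\rho,\qquad
\beta_{j+1}(s)=\frac8w\sum_{i=1}^w\mathbf E\,\frac1{W^j_i(s)+\rho}.\tag{2}$$
At an inner node $s$, each action has a score and a penalty:
$$g(a)=K\big(\theta_j(s,a)-\theta_j(s)\big),\qquad \tau(a)=\beta_j(s)\big(\theta_j(s)-\theta_j(s,a)\big)_+.\tag{3}$$

These quantities must be estimated. For each $l<j$, the procedure $\mathrm{Estimate}(j,x)$ makes $M$ calls to $\mathrm{Sweep}(l,x,w)$ and $M$ calls to $\mathrm{Sweep}(l,x\xi,w)$, each of the latter with a fresh $\xi$. Replacing expectations by averages gives $\hat\theta_j(s)$, $\hat\theta_j(s,a)$ and $\hat\beta_j(s)$. Substituting these into (3) gives $\hat g$ and $\hat\tau$. The number $M$ is polynomial in $T$, $d$ and $1/\epsilon$, and is fixed in the Appendix. All calls use fresh randomness.

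> **Algorithm 2.** $\mathrm{Sweep}(j,x,k)$ returns $W^j_1(s),\dots,W^j_k(s)$ for every $s=(x,\alpha)$.
>
> 1. At a leaf, return $W^j_i(s)=r(s)+\epsilon-\theta_j(s)$ for all $i$. Here (2) can be computed exactly.
> 2. Obtain $\hat g,\hat\tau$ from $\mathrm{Estimate}(j,x)$. Set $\pi_1(a)\propto\exp\big(\hat g(a)+w\hat\tau(a)\big)$.
> 3. For $i=1,\dots,k$:
>    - Draw $\xi$ given $x$ and call $\mathrm{Sweep}(j,x\xi,i)$. Let $U_i(a)$ be its $i$-th output at $(x\xi,\alpha a)$.
>    - Set $W^j_i(s)=\sigma+\sum_a\pi_i(a)e^{-\hat\tau(a)}U_i(a)$.
>    - Set $\pi_{i+1}(a)\propto\pi_i(a)e^{-\hat\tau(a)}U_i(a)$.

The definitions are not circular, since epoch $j$ refers only to earlier epochs and lower heights. The law of $W^j_i$ is the same for every $k\ge i$. The expectations in (2) include the randomness of all estimates made inside the call.

The penalty charges an action for having a lower baseline than its node. This keeps the baseline from rising much above the true value.

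**Lemma 2.** At every node, $\theta_J(s)\le V(s)+5\epsilon/4$.

*Proof outline.* The mean of $W^j_i$ never exceeds the distance from $\theta_j$ to a slightly inflated value function. By (2), the baseline stops rising before this distance falls below $\rho$.

The initial weights refund the penalties in advance, so that an action which is behind can still catch up. The bonus $\sigma$ pays for the refund.

**Lemma 3.** At every node, $\theta_J(s)\ge V(s)-\epsilon/64$.

*Proof outline.* The bonus earned in one epoch covers the refund in the next. Hence a node loses at most $(1+\log A)/K$ against its best action, over all epochs together.

**Lemma 4.** Let $n=Jw=O\big(Td/(\epsilon\log4T)\big)$. Then
$$N(T,d,\epsilon)\le(2MJ+1)^J\binom{T+n}{T}.$$

*Proof outline.* Output $\hat\theta_J-\epsilon/2$ at the root. Along a chain of recursive calls, neither the height nor the overall round number increases. Counting such chains gives the binomial coefficient.

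**Remark 1.** The shape of the sampled tree depends only on $T$, $d$ and $\epsilon$. The same run also selects a first action. With probability at least $2/3$, the maximiser of $\hat\theta_J(\mathrm{root},a)$ is $2\epsilon$-optimal.

### 2.4 Lower Bounds for Stochastic Programming

Our hard programs are built from one repeated component.

**Definition 3 (Block).** A block is a fixed sequence of stages acting on a finite set of at least two states. Its observations together form a *challenge* $c$, whose law is known. A *strategy* $u$ chooses the actions of the block from the observations seen so far in that block. The block moves state $z$ to a state $S(z,u,c)$, which is determined by $z$, $c$ and the actions taken.

It is an $(m,p)$-block if the following hold.

- **Separation.** For all $z\ne z'$ and all $u,u'$, we have $\mathbf P_c\big(S(z,u,c)=S(z',u',c)\big)\le p$.
- **Privacy.** For any distinct challenges $c_1,\dots,c_k$ with $k<m$, and a uniformly random strategy $u$, the law of $\big(S(z,u,c_i)\big)_{i\le k}$ does not depend on $z$.

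**Lemma 5.** If $L$ copies of an $(m,p)$-block fit into $T$ stages of $d$ bits, and $Lp\le1/4$, then $N(T,d,\epsilon)\ge m^L$.

*Proof outline.* The last observation reveals the state reached by a hidden random policy from a hidden initial state. We are paid if we reach the same state. By separation, the value depends on the hidden initial state. By privacy, fewer than $m^L$ scenarios carry no information about it.

**Lemma 6.** Let $\lambda=\log_2(8T)$. There is an $(m,1/(4T))$-block of each of the following kinds.

1. It has one stage and $m>d/(8\lceil\lambda\rceil)$, provided that $d\ge8\lceil\lambda\rceil$.
2. It has at most $24(1+\lambda/d)$ stages and $m\ge2+\sqrt{\lambda/d}$.

*Proof outline.* The first block is a linear secret sharing scheme. The second encodes the state as a codeword and shares its symbols one at a time, so that each branching of the scenario tree exposes at most one symbol.

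These programs are path problems, so their linear relaxations are exact. Convexity therefore does not remove the difficulty. Recall that a program has *relatively complete recourse* if every feasible sequence of decisions can be continued.

**Theorem 2.** Consider multistage stochastic linear programs with relatively complete recourse, coefficients in $\{-1,0,1\}$, and variables and total payoff in $[0,1]$. Estimating the value to within $1/3$, with probability at least $2/3$, requires in the worst case:

1. at least $2^T$ scenarios, with at most $64T^2$ variables per stage;
2. at least $v^{(1/2-o(1))T}$ scenarios, with at most $v$ variables per stage, for fixed $T$ and $v\to\infty$.

*Proof outline.* Use blocks in which the action is a polynomial, and write a policy as a unit flow through the states.

**Remark 2.** The lower bounds also apply to finding a $1/2$-optimal first action, at the cost of one extra stage. In that stage the decision maker chooses between the two possible initial states.

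## 3 Conclusions and related work

Nested sampling gives upper bounds that are exponential in the number of stages (Kearns et al., 2002; Shapiro and Nemirovski, 2005; Shapiro, 2006; Swamy and Shmoys, 2012). Stochastic approximation (Lan and Zhou, 2021) and multilevel estimators (Beck et al., 2023) improve other aspects of the cost. Milder dependence on the horizon is known for special structures. These include optimal stopping (Chen and Goldberg, 2018; AmaniHamedani et al., 2026) and certain convex problems (Zhang and Jaillet, 2025). Chen and Goldberg, and Zhang and Jaillet, also evaluate earlier iterates recursively on demand, as we do.

Among lower bounds, that of Reaiche (2016) applies to sample average approximation. That of Kearns et al. (2002) counts the action sequences that must be tried. It does not apply here, since one scenario evaluates all of them. The hardness results of Dyer and Stougie (2006) and Hanasusanto et al. (2016) concern computation with a known distribution. To our knowledge, Theorem 2 is the first exponential scenario bound for linear programs that holds for all algorithms at constant accuracy. Likewise, we know of no earlier subexponential bound for arbitrary bounded payoffs with one binary decision per stage.

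Several ingredients are borrowed.

- Sampled bounds of the form (1) are used by Norkin et al. (1998) and Dimitrakakis (2009). Penalised hindsight bounds are developed by Brown et al. (2010).
- The weight update is the mixture forecaster for logarithmic loss (Cesa-Bianchi and Lugosi, 2006). It is related to the policy update of Dayan and Hinton (1997).
- The blocks combine the secret sharing of Shamir (1979) and Franklin and Yung (1992) with the soundness argument of the sum-check protocol (Lund et al., 1992). Related query bounds for polynomial sums appear in Chiesa et al. (2017).

We have determined the scenario complexity at fixed accuracy up to a constant factor in the exponent. For $\log T\le d\le2^{\sqrt T}$ we have determined it up to a constant factor in the base. The bounds are not tight in $\epsilon$, and they count scenarios rather than computation. The hard processes depend on their whole history, so the lower bounds do not cover stagewise independent data.

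## A Proofs of the main results

**Proof of Lemma 1.** The weight update telescopes:
$$\prod_{i\le n}W_i(s)=\frac1A\sum_a\prod_{i\le n}U_i(a).$$
Let $F(s)=(n\epsilon)^{-1}\sum_{i\le n}\mathbf E\log W_i(s)$. Then $F=r$ at leaves, and $F(s)\ge F(s,a)-\log A/(n\epsilon)$ for every $a$. Hence $F(\mathrm{root})\ge V^*-\epsilon/2$.

Since $U_i$ is independent of $\pi_i$, we have $\mathbf EW_i(s)\le\max_a\mathbf EU_i(a)$. Induction on the height and (8) give
$$\mathbf EW_i(\mathrm{root})\le\max_\pi\mathbf E_\pi e^{\epsilon r}\le e^{\epsilon V^*+\epsilon^2/8}.$$
By Jensen's inequality, $F(\mathrm{root})\le V^*+\epsilon/8$.

The statistic $(n\epsilon)^{-1}\sum_i\log W_i$ lies in $[0,1]$. By Chebyshev's inequality, the average of $\lceil3/\epsilon^2\rceil$ copies is within $\epsilon/2$ of its mean with probability at least $2/3$.

Finally, the number of scenarios used at height $h$ satisfies $Q(k,0)=0$ and $Q(k,h)=\sum_{i\le k}(1+Q(i,h-1))$. By (11), $1+Q(k,h)=\binom{h+k}h$. ∎

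**Choice of $M$.** At a node of height $h$, define the *margin*
$$y_j(s)=V(s)+\epsilon+2\sigma h-\theta_j(s).$$
Since $\eta\le\rho/2$ and $\log(y/\rho)\le(y-\rho)/\rho$,
$$\frac{y+\rho}2\le y-\eta\log\frac y\rho\le y\qquad\text{for all }y\ge\rho.\tag{4}$$

At a leaf, $W^j_i=y_j$ and $y_{j+1}=y_j-\eta\log(y_j/\rho)$. So leaf outputs lie in $[\rho,1+\epsilon]$. Penalties are nonnegative and each level adds at most $\sigma$. Therefore every output lies in $(\sigma,2]$.

Put
$$\Gamma=\max\{J\log(2/\sigma),\,8/\rho\},\qquad \delta=\min\{\sigma/2,\,1/(2J)\}.$$
Fix an inner node and $j\le J$. Each of the $A+2$ estimates $\hat\theta_j(s),\hat\theta_j(s,a),\hat\beta_j(s)$ is an average of $M$ independent unbiased terms in $[-\Gamma,\Gamma]$. Let $D_0$ be the largest of their errors, and let
$$D=D_0+\max_a\big(|\hat g(a)-g(a)|+w|\hat\tau(a)-\tau(a)|\big).$$
By (3), $D\le(1+2K+4w\Gamma)D_0$. We take
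$$M=\Big\lceil2\log(2A+4)\,\big(\Gamma(1+2K+4w\Gamma)/\delta\big)^2\Big\rceil.$$
This is polynomial in $T$, $d$ and $1/\epsilon$. By (10),
$$\mathbf ED\le\delta.\tag{5}$$

**Proof of Lemma 2.** We show by induction on $j$ that, at every node and for every $i\le w$,
$$y_j(s)\ge\rho\qquad\text{and}\qquad\mathbf EW^j_i(s)\le y_j(s).\tag{6}$$

*First inequality.* For $j=0$ it holds because $y_0\ge\epsilon$. If (6) holds for $j-1$, then (2), Jensen's inequality and (4) give
$$y_j\ge y_{j-1}-\eta\log\frac{y_{j-1}}\rho\ge\frac{y_{j-1}+\rho}2\ge\rho.$$
Applying Jensen's inequality to the second part of (2) also gives
$$\beta_j\ge\frac8{y_{j-1}+\rho}\ge\frac4{y_j}\qquad(j\ge1).$$

*Second inequality.* We use induction on the height. At leaves it is an equality. At an inner node, put
$$z=y_j(s)-2\sigma,\qquad \ell(a)=\big(\theta_j(s)-\theta_j(s,a)\big)_+.$$
Since $\sigma\le\rho/4$, we have $z\ge y_j(s)/2$. The hypothesis for the children, together with $V(s,a)\le V(s)$, gives
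$$\mathbf EU_i(a)\le y_j(s,a)\le z+\ell(a).$$

If $j=0$ then $\ell(a)=0$. Otherwise $\beta_j(s)\ge1/z$. In both cases $\tau(a)\ge\ell(a)/z$, so
$$e^{-\tau(a)}\,\mathbf EU_i(a)\le e^{-\ell(a)/z}\big(z+\ell(a)\big)\le z.$$
Replacing $\tau$ by $\hat\tau$ increases the left side by at most $2D$. The vector $U_i$ is independent of the estimates at $s$ and of $\pi_i$. Hence, by (5),
$$\mathbf EW^j_i(s)\le\sigma+z+2\delta\le y_j(s).$$

This proves (6). In particular $y_J\ge0$, so $\theta_J\le V+\epsilon+2\sigma T=V+5\epsilon/4$. ∎

**Proof of Lemma 3.** *Leaves.* Here $y_j$ is nonincreasing and $y_0\le1+\epsilon$. If $y_J>\epsilon$, then each of the $J$ steps lowered the margin by more than $\eta\log(\epsilon/\rho)$. The total decrease would exceed one, which is a contradiction. So $y_J\le\epsilon$, that is, $\theta_J\ge r$.

*Inner nodes.* Fix $s$, and write $g_j,\tau_j$ for the quantities (3) in epoch $j$. Let $\gamma_j=\eta\beta_j(s)$, so that
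$$0\le\gamma_j\le8\eta/\rho=1/2,\qquad w\tau_j(a)=\gamma_j\,(-g_j(a))_+.$$
Define
$$P_j=\sum_ae^{g_j(a)},\qquad Z_j=\sum_ae^{g_j(a)+w\tau_j(a)}.$$
For $g<0$, convexity gives $e^{(1-\gamma)g}\le(1-\gamma)e^g+\gamma$. Therefore
$$Z_j\le P_j+\gamma_jA.\tag{7}$$

Consider one call to $\mathrm{Sweep}(j,x,w)$, and let $\hat Z$ be the normalising constant of $\pi_1$. The weight update telescopes, and the $w$ penalties cancel against the initial weights:
$$\prod_{i\le w}\big(W^j_i(s)-\sigma\big)=\frac1{\hat Z}\sum_ae^{\hat g(a)}\prod_{i\le w}U_i(a)\ge\frac{e^{-2D}}{Z_j}\sum_ae^{g_j(a)}\prod_{i\le w}U_i(a).$$
Divide by $\rho^w$, then take logarithms and expectations. By (2),
$$\sum_{i\le w}\mathbf E\log\frac{U_i(a)}\rho=K\big(\theta_{j+1}(s,a)-\theta_j(s,a)\big).$$
The log-sum-exp function is convex, so Jensen's inequality and (5) give
$$\sum_{i\le w}\mathbf E\log\frac{W^j_i(s)-\sigma}\rho\;\ge\;\log\sum_ae^{K(\theta_{j+1}(s,a)-\theta_j(s))}-\log Z_j-2\delta.$$

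Next, $\log(W-\sigma)\le\log W-\sigma/(W+\rho)$. By (2), the left side above is therefore at most
$$K\big(\theta_{j+1}(s)-\theta_j(s)\big)-K\sigma\gamma_{j+1}/8.$$
We have $K\sigma\ge16$, and $e^{-2\gamma}\le1-\gamma$ on $[0,1/2]$. Rearranging gives
$$P_{j+1}\le Z_j\,e^{2\delta-2\gamma_{j+1}}\le Z_j\,e^{2\delta}(1-\gamma_{j+1}).$$

We claim that $P_j\le Ae^{2\delta j}(1-\gamma_j)$. This holds for $j=0$, where $P_0=A$ and $\gamma_0=0$. If it holds for $j$, then (7) gives $Z_j\le Ae^{2\delta j}$, and the last display gives the claim for $j+1$.

Hence $P_J\le eA$. For every action it follows that
$$\theta_J(s)\ge\theta_J(s,a)-\frac{1+\log A}K\ge\theta_J(s,a)-\frac\sigma8.$$
Backward induction from the leaves gives $\theta_J\ge V-T\sigma/8=V-\epsilon/64$. ∎

**Proof of Lemma 4.** Run $\mathrm{Estimate}(J,\cdot)$ at the root. Since $\delta\le\epsilon/16$, Markov's inequality and (5) show that $D\le\epsilon/4$ with probability at least $3/4$. On this event, Lemmas 2 and 3 place $\hat\theta_J-\epsilon/2$ within $\epsilon$ of $V^*$. Applied to the children of the root, they also give Remark 1.

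Let $Q(j,k,h)$ be the number of scenarios used by $\mathrm{Sweep}(j,x,k)$ at height $h$. Then $Q(j,k,0)=0$, and
$$Q(j,k,h)=\sum_{i\le k}\big(1+Q(j,i,h-1)\big)+M\sum_{l<j}\big(Q(l,w,h)+1+Q(l,w,h-1)\big).$$
With $R=2MJ+1$, we claim that
$$1+Q(j,k,h)\le R^j\binom{h+jw+k}h.$$
We use induction on $j$, and within it on $h$. The second term of the recursion, plus one, is at most
$$1+2MjR^{j-1}\binom{h+jw}h\le R^j\binom{h+jw}h.$$
The first term is at most $R^j\sum_{i\le k}\binom{h-1+jw+i}{h-1}$. Adding these and applying (11) proves the claim.

The cost of the final call to $\mathrm{Estimate}$ is the second term of the recursion with $j=J$ and $h=T$. ∎

**Proof of Lemma 5.** *The programs.* Fix distinct states $z_0,z_1$ and run $L$ blocks with independent challenges. Unused stages and action bits are ignored.

For every sequence of fewer than $L$ challenges, draw an independent uniform strategy for the next block. Together these form a *hidden policy*. Also draw $z$ uniformly from $\{z_0,z_1\}$. These draws are made once and specify the program.

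Append to $\xi_T$ the state $\zeta$ that the hidden policy reaches from $z$ on the realised challenges. The decision maker starts from $z_0$. The payoff is one if its final state is $\zeta$, and zero otherwise. This payoff function is the same for all programs in the family.

*Their values.* If $z=z_0$, following the hidden policy gives $V^*=1$. If $z=z_1$, the two states start apart. By separation, they first merge in any given block with probability at most $p$, whatever the policy. So $V^*\le Lp\le1/4$. An estimate with error at most $1/3$ therefore identifies $z$.

*What the scenarios reveal.* We claim that, for any set of fewer than $m^L$ complete challenge sequences, the joint law of their values of $\zeta$ is the same for every initial state. For $L=0$ the set is empty.

For $L>0$, split the set according to the first challenge. Call a part *heavy* if it has at least $m^{L-1}$ elements, so that fewer than $m$ parts are heavy. Given the first strategy, the parts are independent, and each depends on that strategy only through its state after the first block. By induction, the law of a part that is not heavy does not depend on this state. By privacy, the joint law of the states of the heavy parts does not depend on the initial state. This proves the claim.

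Now fix the coins of the algorithm and the randomness that the sampler uses to generate challenges. Each scenario then reveals $\zeta$ at one adaptively chosen challenge sequence. The probability of a given transcript is the probability that its sequences take the recorded values. With fewer than $m^L$ scenarios, this does not depend on $z$. So the algorithm identifies $z$ with probability $1/2$, and on some program it succeeds with probability at most $1/2$. ∎

**Proof of Lemma 6.** *Part 1.* Let $q=2^{\lceil\lambda\rceil}$, $k=\lfloor d/\lceil\lambda\rceil\rfloor$ and $t=\lfloor k/8\rfloor\ge1$. We need a list of $kq^3$ vectors $v_c\in\mathbb F_q^k$ with two properties:

- (a) For every $z\ne0$ and every $u$, at most a fraction $2/q$ of the list satisfies $z+\langle u,v_c\rangle=0$.
- (b) Any $t$ entries of the list are linearly independent.

Draw the vectors independently and uniformly. By (9) and a union bound, (a) fails with probability at most $q^{k+1}e^{-2kq}<1/2$. Since $8t\le k\le16t$ and $q\ge8$, (b) fails with probability at most
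$$\binom{kq^3}t q^{t-k}\le(16eq^3)^t\,q^{-7t}<1/2.$$
So such a list exists.

The states are the elements of $\mathbb F_q$, and the action is a vector $u\in\mathbb F_q^k$. The challenge is a uniform index $c$, and
$$S(z,u,c)=z+\langle u,v_c\rangle.$$
Applying (a) to differences gives separation with $p=2/q\le1/(4T)$. By (b), the new states for any $t$ distinct challenges are independent and uniform. This gives privacy with $m=t+1>d/(8\lceil\lambda\rceil)$.

*Part 2.* Let $k=\lceil\sqrt{\lambda/d}\rceil$, $b=\lceil\lambda/k\rceil+2$ and $q=2^b$. Since $k\le\lceil\sqrt\lambda\rceil$, we have $\lceil\lambda/k\rceil\ge k-1$, and so $q\ge2^{k+1}\ge4k$. Fix distinct points $e_1,\dots,e_k,f_1,\dots,f_{3k}$ of $\mathbb F_q$. States are vectors $z\in\mathbb F_q^k$, and the block proceeds as follows.

1. The decision maker announces $k$ field elements. Let $P$ be the polynomial of degree less than $2k$ that takes these values at $f_1,\dots,f_k$ and satisfies $P(e_i)=z_i$ for all $i$.
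2. For $i=1,\dots,3k$, the decision maker announces $u_i\in\mathbb F_q$ and then observes a uniform nonzero $c_i\in\mathbb F_q$. Put $Y_i=P(f_i)+u_ic_i$.
3. A uniform matrix $G\in\mathbb F_q^{k\times3k}$ is observed together with $c_{3k}$. The new state is $GY$.

Each announcement takes $\lceil b/d\rceil$ stages, with empty observations in between. The length of the block is
$$4k\lceil b/d\rceil\le4\lambda/d+16k\le24(1+\lambda/d).$$

*Separation.* Distinct states give distinct polynomials, which differ at more than $k$ of the points $f_i$. At each such point, the two values of $Y_i$ coincide with conditional probability at most $1/(q-1)$. Distinct vectors have the same image under $G$ with probability $q^{-k}$. Hence
$$p\le(q-1)^{-k}+q^{-k}\le2\cdot2^{-k(b-1)}\le\frac1{4T}.$$

*Privacy.* Fix at most $k+1$ challenges. Call $i$ *exposed* if two of them agree on $c_1,\dots,c_{i-1}$ and differ at $c_i$. A tree with at most $k+1$ leaves has at most $k$ branching nodes, so at most $k$ indices are exposed.

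A uniform strategy has an independent uniform $u_i$ for each prefix $c_1,\dots,c_{i-1}$. If $i$ is not exposed, each prefix that occurs is followed by a single nonzero $c_i$. The resulting values of $Y_i$, one per prefix, are then uniform and independent of each other, of $P$, and of the announcements at other indices.

At the exposed indices, the values depend on $z$ only through at most $k$ evaluations $P(f_i)$. By interpolation, these are independent and uniform for every $z$. So the joint law of all the vectors $Y$, and hence of the new states, does not depend on $z$. This gives $m=k+2$. ∎

**Proof of Theorem 1.** For fixed $\epsilon$ and $d\le2^{\sqrt T}$,
$$J\log(2MJ+1)=O\Big(\frac{\sqrt T\,\log(Td)}{\log T}\Big)=O\Big(\frac T{\log T}\Big).$$
Apply Lemma 4, where $n=\Theta(Td/\log T)$. The first bound in (12) gives the upper bound of part 1, and the second gives that of part 2.

For the lower bounds, at most $T$ blocks are used, so $Lp\le1/4$. Lemmas 5 and 6 give
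$$\log N\ge\Big\lfloor\frac T{24(1+\lambda/d)}\Big\rfloor\log\big(2+\sqrt{\lambda/d}\big).$$
For $d\le\log T$ this is the lower bound of part 1. For $d\ge\log T$ it gives $N\ge(1+c')^T$ with an absolute constant $c'>0$. When $d\ge8\lceil\lambda\rceil$, the same lemmas also give
$$N\ge\big(d/(8\lceil\lambda\rceil)\big)^T.$$
These two bounds together prove part 2.

For fixed $T$, the last display gives $N=\Omega(d^T)$, and Lemma 1 gives $N=O(d^T)$. ∎

**Proof of Theorem 2.** Fix $j,k\ge1$, and let $q$ be the least power of two exceeding $4jkT$. Consider the one-stage block with states in $\mathbb F_q$, action $u\in\mathbb F_q^k$, a uniform nonzero challenge $c\in\mathbb F_q$, and
$$S(z,u,c)=z+u_1c+\dots+u_kc^k.$$
A nonzero polynomial of degree at most $k$ has at most $k$ roots. For uniform $u$, the values of $S$ at any $k$ distinct nonzero points are independent and uniform. So this is a $(k+1,\,k/(q-1))$-block. With $L=jT$ blocks, the programs of Lemma 5 need $(k+1)^{jT}$ scenarios.

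Introduce variables $X_t(z,u)\ge0$, chosen before $c_t$ is observed, subject to
$$\sum_uX_1(z,u)=\mathbf 1\{z=z_0\},\qquad \sum_uX_{t+1}(z,u)=\sum_{(z',u'):\,S(z',u',c_t)=z}X_t(z',u').$$
The payoff is the sum of $X_L(z,u)$ over the pairs with $S(z,u,c_L)=\zeta$. Each $X_t$ is a probability vector, and every partial solution can be continued.

A policy gives a feasible solution with entries in $\{0,1\}$. Conversely, given a feasible solution, play $u$ in state $z$ with probability proportional to $X_t(z,u)$. Conditioned on the history, the state and action then have law $X_t$. Randomisation does not increase the optimal value, so the linear program has value $V^*$.

Taking $j=k=1$ gives $q^2\le64T^2$ variables per stage and proves part 1.

For part 2, merge each group of $j$ consecutive blocks into one stage. Its decision contains one copy of $X_t$ for every possible sequence of earlier challenges within the group. This preserves the value and the recourse property, and it can only restrict the histories that may be submitted to the sampler. There are now $T$ stages, each with at most $q^{j+k+1}$ variables.

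Take $k=\lceil j/\log j\rceil$ and let $j\to\infty$ with $T$ fixed. Then
$$\log q^{j+k+1}=(2+o(1))\,j\log j,\qquad \log(k+1)^{jT}=(1+o(1))\,Tj\log j.$$
Choosing the largest $j$ with $q^{j+k+1}\le v$ completes the proof. ∎

## B Hoeffding bounds and binomial estimates

We use the following standard facts. If $X$ takes values in an interval of length $\Delta$, then Hoeffding's lemma states that, for all real $t$,
$$\mathbf Ee^{tX}\le\exp\big(t\,\mathbf EX+t^2\Delta^2/8\big).\tag{8}$$
If $\bar X$ is the average of $M$ independent such variables, then for $t\ge0$,
$$\mathbf P(\bar X\ge\mathbf E\bar X+t)\le\exp(-2Mt^2/\Delta^2).\tag{9}$$
For any $k$ such averages, which need not be independent of each other,
$$\mathbf E\max_{i\le k}|\bar X_i-\mathbf E\bar X_i|\le\Delta\sqrt{\frac{\log2k}{2M}}.\tag{10}$$
For $h\ge1$ and $m,k\ge0$, repeated use of Pascal's rule gives
$$\binom{h+m+k}h=\binom{h+m}h+\sum_{i=1}^k\binom{h-1+m+i}{h-1}.\tag{11}$$
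Finally,
$$\binom{T+n}T\le\big(e(1+T/n)\big)^n\qquad\text{and}\qquad\binom{T+n}T\le\big(e(1+n/T)\big)^T.\tag{12}$$
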